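# A Short Proof of Finite-Time Convergence for Distributed Quadratic Optimization with Quantized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rikos, Grammenos, Kalyvianaki, Hadjicostis, Charalambous and Johansson proposed an algorithm by which the nodes of a directed network minimize a sum of quadratic costs, using only integer messages, and then stop. We give a short, self-contained proof of their main theorem. The proof compares every node with a fixed integer and shows that surpluses and deficits cancel until only one kind remains. It identifies the output as the floor of the optimal solution and gives an exponential tail bound for the termination time. The same argument covers the asynchronous algorithm, provided that its stopping test counts the values still being processed. An example shows that this proviso cannot be dropped.

## I. Introduction

Tasks such as balancing server loads and aggregating locally trained models amount to minimizing a sum of quadratic costs over a network. The minimizer is a weighted average of local data. On digital links, one would like to compute it with integer messages and to let the nodes detect when they are done.

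Rikos et al. [1] achieve this by mass splitting. Each node divides its value into nearly equal integer pieces, keeps one, and forwards the others at random. A periodic max/min-consensus, of the kind used in [2], decides when to stop. Their main result [1, Theorem 1] states that the nodes find the optimal solution, up to the quantization level, and terminate in finite time.

When nodes forward *all* their pieces, convergence has a short proof: the pieces eventually meet at one node and are equalized there [3]. Such a meeting is impossible when every node keeps a piece. That variant was analyzed in [4] by following moving tokens as they visit stationary ones. The proofs in [1] and in its precursor [5] rest on sketched adaptations of this analysis.

**Main Contributions.**

- We prove the main theorem of [1] from one elementary lemma, without using any outside result (Theorem 1).
- We obtain a tail bound for the termination time from the same lemma, and compare it with the estimate in [1] (Section V).
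- We extend the proof to arbitrary bounded processing delays (Theorem 2).

Several ingredients are known. A discrete potential that falls with probability bounded away from zero is the method of Kashyap, Başar and Srikant [6]. Cancellation of opposite states drives interval consensus [7], [8]. Errors are measured from a rounded average in [4] and [9], and the bound on the probability of following a fixed path appears in [3]. What we add is a way to handle the kept pieces by their signs alone. Until a cancellation occurs, a surplus stays where it is, while a deficit can be carried along any path. There is then no need to label tokens, track their values, or count their visits.

**Paper Organization.** Sections II and III give the notation and the problem. Section IV states the algorithms and the theorems. Section V treats applications and earlier estimates, and Section VI concludes. The proofs are in the appendices.

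## II. Notation and Preliminaries

**Notation.** We write $\lfloor a\rfloor$ and $\lceil a\rceil$ for the floor and ceiling of $a$, and $a^+=\max\{a,0\}$. Step $k$ leads from time $k$ to time $k+1$, for $k=0,1,\dots$

**Network Preliminaries.** The network is a digraph $\mathcal G_d$ on nodes $v_1,\dots,v_n$, with $n\ge2$. The sets of in-neighbors and out-neighbors of $v_j$ are $\mathcal N_j^-$ and $\mathcal N_j^+$, and neither contains $v_j$. We put
$$p=\frac1{1+\max_j|\mathcal N_j^+|}.$$

## III. Problem Formulation

Node $v_j$ knows the cost $f_j(x)=\frac12\alpha_j(x-\rho_j)^2$, where $\alpha_j>0$ and $\rho_j$ are integers. The sum of the costs is minimized at
$$x^*=\frac{\sum_j\alpha_j\rho_j}{\sum_j\alpha_j}.$$
As in [1, Section III], the nodes must exchange only integers, determine $x^*$ with an error less than the quantization level $1$, and terminate.

We allow arbitrary integer initial values $y_j[0]$ and $z_j[0]\ge2$, and define
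$$q=\frac{\sum_jy_j[0]}{\sum_jz_j[0]}.$$
These are the values after the doubling that [1] performs at initialization. The choice $y_j[0]=2\alpha_j\rho_j$, $z_j[0]=2\alpha_j$ gives $q=x^*$. We use the initial error of [1],
$$y^{init}=\sum_j\big(y_j[0]-\lceil q\rceil\big)^++\sum_j\big(\lfloor q\rfloor-y_j[0]\big)^+.\tag{1}$$

## IV. Quantized Distributed Solution

The assumptions are those of [1].

**Assumption 1.** $\mathcal G_d$ is strongly connected.

**Assumption 2.** The nodes share an integer $D$ that is at least the diameter of $\mathcal G_d$.

### A. Synchronous Quantized Distributed Solution

In Algorithm 1 of [1], each node $v_j$ acts as follows.

**Step 1. Initialization.** It starts from $y_j[0]$ and $z_j[0]$.

**Step 2. Splitting.** In step $k$ it writes $y_j[k]$ as a sum of $z_j[k]$ integers, called *pieces*, that differ by at most one. It keeps one largest piece. It sends each other piece to an independent, uniformly random member of $\mathcal N_j^+\cup\{v_j\}$. Then $y_j[k+1]$ and $z_j[k+1]$ are the sum and the number of the pieces that it kept or received.

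**Step 3. Stopping.** At each time $k$ divisible by $D$ it sets
$$M_j=\lceil y_j[k]/z_j[k]\rceil,\qquad m_j=\lfloor y_j[k]/z_j[k]\rfloor.$$
In each of the next $D$ steps it replaces $M_j$ by the maximum, and $m_j$ by the minimum, of the corresponding values over $\mathcal N_j^-\cup\{v_j\}$. If $M_j-m_j\le1$ after these $D$ steps, it outputs $q_j^s=m_j$ and stops.

**Theorem 1.** *Under Assumptions 1 and 2, with probability one all nodes stop after the same finite number $T$ of steps, and all output $\lfloor q\rfloor$. In particular, for the problem of Section III they output $\lfloor x^*\rfloor$. Moreover, for every integer $t\ge0$,*
$$\Pr\big(T>(t+1)D\big)\le\tfrac12\,4^{y^{init}}\big(1-p^D/2\big)^t.\tag{2}$$
*The same holds if the nodes keep a smallest piece instead of a largest one.*

The proof is given in Appendix A.

**Remark 1.** The description above settles three points in the text of [1].

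- The unit added to a piece in line 5.3c of the pseudocode must be deducted from the sender's remaining mass, as the conservation law used in [1] requires.
- The pseudocode then keeps a largest piece, whereas the prose keeps a smallest one. Theorem 1 covers both rules.
- To obtain $q=x^*$, the printed input $z_j[0]=\rho_j$ should read $\alpha_j$, and the estimate of $x^*$ is $q_j^s$. The further division $y_j[0]/q_j^s$ in line 7 is local postprocessing for the scheduling application.

Also, "finite time" has to mean finite with probability one. For any prescribed number of steps, all pieces may return to their senders.

### B. Asynchronous Quantized Distributed Solution

Algorithm 2 of [1] allows processing delays with a known bound $\mathcal B$.

**Assumption 3.** A piece sent in step $k$ enters its recipient's variables at one of the times $k+1,\dots,k+\mathcal B$. Until then it is *pending* at its sender. Each node performs the max/min update at least once in any $\mathcal B$ consecutive steps. The delays are otherwise arbitrary, provided that each destination is uniformly distributed given everything that precedes its choice.

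Step 3 now uses windows of length $D\mathcal B$. When a node forms the ratio that initializes $M_j$ and $m_j$, it includes its pending pieces in both the sum and the count.

**Theorem 2.** *Under Assumptions 1–3, with probability one all nodes stop after the same finite number $T$ of steps, and all output $\lfloor q\rfloor$. For every integer $t\ge0$, the probability that $T>(t(D+2)+2D)\mathcal B$ is at most the right-hand side of (2).*

The proof is given in Appendix B.

**Remark 2.** The pseudocode in [1] leaves pending pieces out of the stopping test. Read in that way, it can return a wrong answer. Take two mutually adjacent nodes with $D=1$, $\mathcal B=2$ and initial pairs $(y_j,z_j)=(16,4)$ and $(0,4)$, so that $q=2$. In step 0, let all pieces return at once to their senders. In step 1, let each node send three pieces to the other, with only those of $v_1$ delayed. At time 2 the pairs are $(4,4)$ and $(0,1)$, so the test passes and both nodes output $0$.

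## V. Applications

### A. Task Scheduling and Model Aggregation

Since the initial values are arbitrary, both applications in [1] are covered. In scheduling, $y_j[0]$ is twice a server's capacity and $z_j[0]$ is twice its positive workload. The nodes then obtain the floor of the total capacity divided by the total workload. In model aggregation, $\alpha_j$ is the size of a local dataset and $\rho_j$ is a local parameter. The nodes then obtain the floor of the global parameter.

### B. Comparison with Current Literature

The theorem statements in [1] contain no explicit running time. The proof of the main theorem, however, gives the deadline $K\tau D+D$ with success probability $(1-\varepsilon)^K$. Here $K=y^{init}+n$, and $\tau$ is an integer with $(1-p^D)^\tau\le\varepsilon$.

For $\varepsilon\le1/32$, we obtain the same deadline with the larger success probability $1-\varepsilon$. If $y^{init}=0$, Appendix A shows that $T=D$. Otherwise $K\ge3$. For $0\le r\le\frac12$ we have $1-r/2\le(1-r)^{2/5}$, since this holds at both endpoints and the right-hand side is concave. Taking $r=p^D$ and $t=K\tau$ in (2) gives
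$$\Pr(T>K\tau D+D)\le\tfrac12\,4^{K-2}\varepsilon^{2K/5}=\tfrac1{32}(32\varepsilon)^{2K/5}\le\varepsilon.$$
We do not claim this particular deadline for $\varepsilon>1/32$, where the probability asserted in [1] is below $(31/32)^K$.

For a failure probability $\eta\le\frac12$, (2) shows that $O\big(Dp^{-D}(y^{init}+\log(1/\eta))\big)$ steps suffice. The estimate in [1] requires on the order of $Dp^{-D}K\log(K/\eta)$ steps.

## VI. Conclusions and Future Directions

Finite-time convergence of the algorithms in [1] follows from the cancellation of surpluses and deficits at the two levels $\lfloor q\rfloor$ and $\lceil q\rceil$. Our proof moves one piece along one path, which costs the factor $p^{-D}$. Using the simultaneous motion of many pieces might explain the much faster convergence seen in the simulations of [1].

## Appendix A: Proof of Theorem 1

We first prove a lemma about Step 2, which we let run forever, and then deduce the theorem.

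Call $v_j$ *active* if $z_j\ge2$. The sums $\sum_jy_j$ and $\sum_jz_j\ge2n$ are conserved, so some node is always active. Every node keeps a piece, so $z_j\ge1$ at all times. Furthermore:

$(\ast)$ *An active node sends out a smallest piece, and the recipient is active when that piece arrives.*

Fix an integer $c$. The *charge* of $v_j$ is $y_j-cz_j$, and the charge of a piece is its value minus $c$. Thus the charge of a node is the sum of the charges of its pieces. Nodes and pieces are called *positive* or *negative* according to their charge. A *carrier* is an active negative node.

Let $\mu$ be the smaller of the two totals $\sum_j(y_j-cz_j)^+$ and $\sum_j(cz_j-y_j)^+$, and put
$$\Phi=\begin{cases}2\mu-1,&\text{if $\mu>0$ and there is a carrier,}\\2\mu,&\text{otherwise.}\end{cases}$$
This nonnegative integer is zero exactly when no two nodes have opposite signs.

**Lemma 1.** *$\Phi$ never increases. If $\Phi[k]>0$, then $\Phi[k+D]<\Phi[k]$ with probability at least $p^D$, given the history up to time $k$.*

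*Proof.* The pieces of one node have integer charges that differ by at most one, so no two have opposite signs. Hence splitting preserves the total positive charge and the total negative charge. Adding up the pieces at their destinations also preserves both totals, unless a positive and a negative piece end at the same node. Such a *cancellation* lowers both totals by at least one, and so it lowers $\Phi$.

In a step without cancellation, $\mu$ is unchanged, and every piece of nonzero charge gives its sign to the node where it ends. Therefore:

1. A positive node stays positive, because it keeps a largest piece.
2. An inactive negative node stays negative, because it keeps its only piece.
3. The recipient of a carrier's smallest piece becomes a carrier, by $(\ast)$.

By fact 3, such a step leaves a carrier if there was one. Thus $\Phi$ never increases.

Now let $\Phi[k]>0$, so that both signs occur at time $k$. Choose nodes $u$ and $w$ as follows.

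- If there is a carrier, let $u$ be a carrier and $w$ a positive node.
- Otherwise, let $u$ be an active node and $w$ a negative node.

Fix a path $u=u_0,u_1,\dots,u_\ell=w$ with $\ell\le D$. Consider the event that $u_i$ sends a smallest piece to $u_{i+1}$ in step $k+i$, for every $i<\ell$. By $(\ast)$, each of these transmissions has probability at least $p$ given the earlier ones. So the event has probability at least $p^D$.

Suppose that the event occurs and that $\Phi$ is constant from time $k$ to time $k+\ell$. Then there is no cancellation in between. In the first case, $w$ ends positive by fact 1 and negative by fact 3, a contradiction. In the second case no carrier appears, since that would lower $\Phi$, so $w$ stays negative by fact 2. But $w$ ends active by $(\ast)$ and is then a carrier, again a contradiction. ∎

If the nodes keep a smallest piece, interchange "positive" with "negative" and "largest" with "smallest" above. The rest of the proof is unaffected.

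*Proof of Theorem 1.*

**Correctness.** The $D$ updates of Step 3 spread the extreme values to all nodes. At the end of a window, every node therefore holds
$$M=\max_j\lceil y_j/z_j\rceil,\qquad m=\min_j\lfloor y_j/z_j\rfloor,$$
evaluated at the start of that window. So the nodes stop together or not at all. If $M-m\le1$, all ratios $y_j/z_j$ lie in $[m,m+1]$, and at least one is below $m+1$. Since $q$ is their average with the positive weights $z_j$, we get $m\le q<m+1$. The output is thus $\lfloor q\rfloor$.

**Termination.** Let $W=2^\Phi$ if $\Phi>0$, and $W=0$ otherwise. By Lemma 1, $W$ never increases, and in any $D$ steps it is at least halved with conditional probability at least $p^D$. All nodes are active at time 0, so $W[0]\le2^{2\mu[0]-1}$. Hence
$$\Pr\big(\Phi[tD]>0\big)\le\tfrac12\,\mathbb E\,W[tD]\le\tfrac14\,4^{\mu[0]}\big(1-p^D/2\big)^t.\tag{3}$$

The charges of the nodes sum to $(q-c)\sum_jz_j$. For $c=\lfloor q\rfloor$ this sum is nonnegative, so $\Phi=0$ implies that no node is negative. For $c=\lceil q\rceil$, it likewise implies that no node is positive. If $\Phi[tD]=0$ for both values of $c$, then all ratios lie in $[\lfloor q\rfloor,\lceil q\rceil]$, and so $T\le(t+1)D$. Letting $t\to\infty$ in (3) shows that $T$ is finite with probability one.

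**The constant in (2).** It remains to check that $\mu[0]\le y^{init}$ for $c\in\{\lfloor q\rfloor,\lceil q\rceil\}$.

- If $c\ge1$, then $cz_j[0]\ge c+1\ge\lceil q\rceil$, so the positive total is at most the first sum in (1).
- If $c\le-1$, then $cz_j[0]\le c-1\le\lfloor q\rfloor$, so the negative total is at most the second sum.
- If $c=0$, then $cz_j[0]=c$ equals $\lceil q\rceil$ or $\lfloor q\rfloor$, so one of these two bounds applies.

Adding (3) over the two values of $c$ gives (2). ∎

## Appendix B: Proof of Theorem 2

Include the charges of pending pieces in the two totals that define $\mu$, and count a negative pending piece as a carrier. Waiting changes neither total, and a cancellation still lowers $\Phi$. Statement $(\ast)$ and facts 1 and 2 hold as before. In the absence of cancellation, a negative piece that has been sent is a carrier while pending, and it makes its recipient a carrier on arrival. This is fact 3, so again $\Phi$ never increases.

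Let $\Phi[k]>0$. Unless $\Phi$ drops first, the following two things happen in turn.

- Within $\mathcal B$ steps there is a positive node, since any positive pending piece arrives in that time. This node stays positive.
- Within $\mathcal B$ further steps there is an active node $u$, which is a carrier if any carrier exists. Indeed, a pending carrier makes its recipient such a node. If there is no carrier and no active node, then some piece is pending, because there are at least $2n$ pieces. Its arrival activates a node.

At the first such time, choose $w$ as in Lemma 1. This is possible when there is no carrier, because all negative charge then lies at nodes. Ask each node of a shortest path from $u$ to $w$ to send a smallest piece to the next, with $u$ sending at once and each later node sending when the preceding piece arrives. This has conditional probability at least $p^D$ and takes at most $D\mathcal B$ steps. The last paragraph of the proof of Lemma 1 shows that it forces $\Phi$ to drop. Hence (3) holds with $t(D+2)\mathcal B$ in place of the time $tD$.

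Once $\Phi=0$ for both $c=\lfloor q\rfloor$ and $c=\lceil q\rceil$, all node ratios and all pending pieces lie in $[\lfloor q\rfloor,\lceil q\rceil]$ forever. So do the ratios used in Step 3. The extreme values in Step 3 advance at least one edge every $\mathcal B$ steps, and thus reach all nodes within each window. The next complete window ends within $2D\mathcal B$ steps, and its test passes. This gives termination and the stated bound.

Finally, the stopping test counts every piece exactly once. Thus $q$ is again a weighted average of the tested ratios with positive weights, and the correctness argument of Appendix A gives the output $\lfloor q\rfloor$. ∎

## References

[1] A. I. Rikos, A. Grammenos, E. Kalyvianaki, C. N. Hadjicostis, T. Charalambous, and K. H. Johansson, "Distributed optimization for quadratic cost functions over large-scale networks with quantized communication and finite-time convergence," arXiv:2304.00596, 2023. Journal version: *IEEE Trans. Control Netw. Syst.*, vol. 12, no. 1, pp. 930–942, 2025. Our numbering and remarks refer to the 2023 text.

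[2] S. T. Cady, A. D. Domínguez-García, and C. N. Hadjicostis, "Finite-time approximate consensus and its application to distributed frequency regulation in islanded AC microgrids," in *Proc. Hawaii Int. Conf. System Sciences*, 2015.

[3] A. I. Rikos and C. N. Hadjicostis, "Distributed average consensus under quantized communication via event-triggered mass splitting," arXiv:1907.10671, 2019.

[4] A. I. Rikos, C. N. Hadjicostis, and K. H. Johansson, "Fast quantized average consensus over static and dynamic directed graphs," arXiv:2103.05172, 2021.

[5] A. I. Rikos, A. Grammenos, E. Kalyvianaki, C. N. Hadjicostis, T. Charalambous, and K. H. Johansson, "Optimal CPU scheduling in data centers via a finite-time distributed quantized coordination mechanism," arXiv:2104.03126, 2021.

[6] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, pp. 1192–1203, 2007.

[7] F. Bénézit, P. Thiran, and M. Vetterli, "Interval consensus: From quantized gossip to voting," in *Proc. IEEE ICASSP*, 2009.

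[8] M. Draief and M. Vojnović, "Convergence speed of binary interval consensus," arXiv:1202.1083, 2012.

[9] P. Berenbrink, T. Friedetzky, D. Kaaser, and P. Kling, "Simple load balancing," arXiv:1808.05389, 2018.
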